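# Multiplicative Warm Starting for Regret Minimization in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Sandholm (2016) showed that Counterfactual Regret Minimization (CFR) can be resumed from a strategy profile worth $T$ iterations, so that its error after $T'$ further iterations is $O(1/\sqrt{T+T'})$. We show that the two counts can be made to multiply. We give a regret initialization, computed in one traversal from any profile, after which unmodified CFR has error $O(\delta/\sqrt{T'})$. Here $\delta$ is the unknown distance from the input to the nearest equilibrium, and the constant is polynomial in the size of the game. In every fixed two-player zero-sum game with perfect recall, this gives error $O(1/\sqrt{T\cdot T'})$. Repeating the warm start makes CFR reach error $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

We also determine how much any algorithm can gain from an input profile. A second method has error $O(\delta/T'^{3/2})$ after $T'$ traversals, and this rate is optimal up to logarithmic factors already in normal-form games.

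## Introduction

Large imperfect-information games are usually solved by iterating over the game tree, most often with *Counterfactual Regret Minimization (CFR)* (Zinkevich et al. 2007) or one of its variants. A reasonable strategy is frequently available before the computation begins. It may come from an abstraction, an expert, or an earlier run. *Warm starting* aims to turn that strategy into saved iterations.

Early methods transferred regrets between closely related games (Brown and Sandholm 2014), and Waugh and Bagnell (2015) discussed initialization through dual averaging. The general result is Theorem 2 of Brown and Sandholm (2016). If an input profile admits suitable substitute values for a number $T$, then $T'$ further iterations of CFR obey the bound for $T+T'$ iterations. This saving is additive. Halving the bound takes $3T$ more iterations, compared with $4T$ from scratch. The better the input, the longer it takes to improve on it.

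We give a warm start whose saving is multiplicative. It also uses one traversal and changes only the initial regrets, and it places no condition on the input. Afterward, the number of CFR iterations needed to halve the error depends on the game alone, however small the error already is.

Faster guarantees in the CFR family have come from changing the update rule. Farina et al. (2023) stabilized predictive regret matching by keeping regrets away from zero. Cai et al. (2025) proved linear convergence for restarted extragradient and smooth predictive variants in matrix games. Zhang, Anagnostides, and Sandholm (2025) and Sullins and Kash (2026) obtained $O(1/T)$ rates for new predictive forms of CFR, assuming an equilibrium that reaches every information set. Chakrabarti, Diakonikolas, and Kroer (2023) observed experimentally that restarts can speed up CFR variants. We know of no earlier multiplicative warm start for plain CFR, and no proof that restarts make it converge linearly. Our results need no predictions and no assumption on the equilibria.

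Outside that family, extragradient methods have error $O(\delta/T')$ when started at distance $\delta$ from an equilibrium (by the analysis of Nemirovski 2004), and restarted smoothing converges linearly (Gilpin, Peña, and Sandholm 2012). Karmarkar, O'Carroll, and Sidford (2026) reach error $\tilde O(1/T'^{3/2})$ in matrix games, with a bound that does not depend on an input profile. Our second method improves on both polynomial rates. It attains $O(\delta/T'^{3/2})$ in extensive-form games without knowing $\delta$.

The next section fixes notation. We then present the warm start for CFR, explain how to choose its one parameter, and turn to the best possible number of traversals. The longer proofs are in the appendix.

## Background and Notation

We consider finite two-player zero-sum extensive-form games with perfect recall. Payoffs are shifted so that $u_1=-u_2\in[-\Delta/2,\Delta/2]$. An information set $I$ has actions $A(I)$. A *sequence* is a pair $(I,a)$, and $N=\sum_I|A(I)|$ counts the sequences of both players. $Succ(I,a)$ is the set of information sets at which the same player can next act after $(I,a)$.

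A profile $\sigma$ plays $a$ at $I$ with probability $\sigma(I,a)$. Its *realization weight* $\sigma[I,a]$ is the product of the acting player's own probabilities up to and including $(I,a)$. We identify a profile with its vector of realization weights in $[0,1]^N$. These vectors form a polytope, and all averages, norms, and inner products refer to them. We define

$$\mathrm{gap}(\sigma)=\max_\mu\big(u_1(\mu_1,\sigma_2)+u_2(\sigma_1,\mu_2)\big),\qquad \mathrm{dist}(\sigma)=\min_{\tau:\ \mathrm{gap}(\tau)=0}\|\sigma-\tau\|_1 .$$

Nash equilibria are the profiles of gap zero, and a profile of gap $\epsilon$ is an $\epsilon$-equilibrium.

### Counterfactual Regret Minimization (CFR)

Suppose player $i$ plays to reach $I$, takes $a$, and then follows $\sigma_i$, while the opponent follows $\sigma_{-i}$. The *counterfactual value* $v^\sigma(I,a)$ is $i$'s expected payoff when outcomes that do not pass through $(I,a)$ count as zero. Thus $|v^\sigma(I,a)|\le\Delta/2$. Put $v^\sigma(I)=\sum_a\sigma(I,a)v^\sigma(I,a)$. Then

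$$v^\sigma(I,a)=\theta^\sigma(I,a)+\sum_{I'\in Succ(I,a)}v^\sigma(I'),\tag{1}$$

where $\theta^\sigma(I,a)$ collects the outcomes in which $(I,a)$ is $i$'s last move and depends only on $\sigma_{-i}$. The map $\sigma\mapsto\theta^\sigma$ is affine. Its linear part is skew-symmetric, with entries of magnitude at most $\Delta/2$. A *traversal* computes $v^\sigma$, or equivalently $\theta^\sigma$, for one profile.

The *instantaneous regret* is $r^\sigma(I,a)=v^\sigma(I,a)-v^\sigma(I)$. Substituting (1) and telescoping gives the standard decomposition

$$\langle\mu_i,r_i^\sigma\rangle=u_i(\mu_i,\sigma_{-i})-u_i(\sigma),\tag{2}$$

which holds for every strategy $\mu_i$ and any assignment of terminal payoffs to player $i$.

CFR starts from regrets $R^0$ and $Q^0=[R^0]_+$. On iteration $t$ it plays $\sigma^t(I,\cdot)$ in proportion to $Q^{t-1}(I,\cdot)$, or uniformly if that vector is zero. With $r^t=r^{\sigma^t}$, it then sets

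$$R^t=R^{t-1}+r^t,\qquad Q^t=[R^t]_+ .$$

Its output after $T'$ iterations is $\bar\sigma=\frac1{T'}\sum_{t=1}^{T'}\sigma^t$. Our results also hold for regret matching$^+$, which instead sets $Q^t=[Q^{t-1}+r^t]_+$. In both cases,

$$Q^t\ge R^t\qquad\text{and}\qquad\langle Q^{t-1}(I,\cdot),r^t(I,\cdot)\rangle=0\ \text{ for every } I.\tag{3}$$

The following lemma bounds the effect of the opponent's strategy on a player's values.

**Lemma 1.** *Let $q\ge0$ be a vector on the sequences of player $-i$. Let the strategy $y$ play in proportion to $q$ at every information set where $q$ is nonzero. Fix $\sigma_i$, and let $f(\cdot)$ be either $u_i(\sigma_i,\cdot)$ or $v^{(\sigma_i,\cdot)}(I,a)$ for a sequence of player $i$. Then every strategy $\tau_{-i}$ satisfies*

$$|f(y)-f(\tau_{-i})|\le\Delta\|q-\tau_{-i}\|_1 .$$

In particular $q$ may be the vector of realization weights of $y$. Hence

$$\mathrm{gap}(\sigma)\le\mathrm{gap}(\tau)+\Delta\|\sigma-\tau\|_1 .\tag{4}$$

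## Warm-Starting Algorithm

For intuition, take the matrix $\left[\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right]$ used by Brown and Sandholm (2016), whose equilibrium strategies are $\langle\frac23,\frac13\rangle$. Their substitute regrets are built from action values. At the equilibrium both actions have the same value, so they receive the same regret, and the next iteration plays $\langle\frac12,\frac12\rangle$. The input survives in the average, but the current strategy is far from it, and each new iteration produces regret of constant size.

We instead store the input's realization weights in the regrets. If both current strategies stay within $O(\delta)$ of an equilibrium, then all good actions have nearly equal values, and each iteration produces regret of size only $O(\delta)$. Small regrets in turn keep the strategies in place. Bad actions would break this cycle, because even a rarely played bad action has a large instantaneous regret. We therefore add a second term that switches them off.

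Let $b^\sigma(I,a)=\max_{\mu_i}v^{(\mu_i,\sigma_{-i})}(I,a)$ and $b^\sigma(I)=\max_ab^\sigma(I,a)$. Define the *shortfall* of an action by

$$g^\sigma(I,a)=b^\sigma(I)-b^\sigma(I,a)\ge0 .$$

Backward induction gives a best response attaining all these maxima at once. Its instantaneous regret is $-g^\sigma_i$, so (2) yields

$$\langle\mu_i,g_i^\sigma\rangle=\max_{\mu_i'}u_i(\mu_i',\sigma_{-i})-u_i(\mu_i,\sigma_{-i}).\tag{5}$$

In particular $\mathrm{gap}(\sigma)=\langle\sigma,g^\sigma\rangle$, and one traversal supplies both $g^\sigma$ and the gap. If the gap is zero, there is nothing to do. Otherwise, to prepare for $T'$ iterations, set

$$R^0(I,a)=K\left(\sigma[I,a]+\frac{\mathrm{gap}(\sigma)-g^\sigma(I,a)}{N\Delta}\right),\qquad K=5N^2\Delta\sqrt{T'} .\tag{6}$$

We can now state the main result.

**Theorem 1.** *Let $\sigma$ be any profile that is not already an equilibrium, and let $T'\ge1$. If CFR is initialized by (6) and run for $T'$ iterations, then*

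$$\mathrm{gap}(\bar\sigma)\le\frac{50\,N^{5/2}\,\Delta\;\mathrm{dist}(\sigma)}{\sqrt{T'}} .$$

The initialization does not use $\mathrm{dist}(\sigma)$. The bound involves no minimum reach probability and no margin between good and bad actions.

For comparison, let $C=\sum_I\Delta(I)\sqrt{|A(I)|}$, where $\Delta(I)$ is the payoff range below $I$. With reach probabilities bounded by one, Brown and Sandholm's proof gives gap at most $C/\sqrt{T+T'}$. Taking $T'=0$ shows that every profile they can warm start to $T$ iterations has gap at most $C/\sqrt T$. The following corollary therefore covers every input to which their theorem applies.

**Corollary 1.** *Every game has a constant $\kappa\ge1$ such that, for all $\sigma$ and $T'$ as in Theorem 1,*

$$\mathrm{gap}(\bar\sigma)\le\frac{\kappa\,\mathrm{gap}(\sigma)}{\sqrt{T'}} .$$

*In particular, if $\mathrm{gap}(\sigma)\le C/\sqrt T$, then $\mathrm{gap}(\bar\sigma)\le\kappa C/\sqrt{T\cdot T'}$.*

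This is smaller than $C/\sqrt{T+T'}$ once $T$ and $T'$ both exceed $2\kappa^2$, and the ratio tends to zero as both grow. The constant $\kappa$ includes a condition number of the game and can be large, so the earlier bound can be better for poor inputs or short runs. Running both warm starts and keeping the better output retains both guarantees at twice the cost.

## Choosing the Number of Iterations

The only free parameter in (6) is $T'$. By Corollary 1, any $T'\ge4\kappa^2$ halves the gap. Since the output is again a profile, it can serve as the next input. This is the restart principle that Gilpin, Peña, and Sandholm (2012) applied to smoothing.

We do not need to know $\kappa$. Begin with $T'=1$. Warm start from the stored profile, run $T'$ iterations, and compute the gap of the average. If the gap has at least halved, store the average. Otherwise keep the stored profile and double $T'$. Then repeat.

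**Corollary 2.** *For every $0<\epsilon<\mathrm{gap}(\sigma)$, this procedure finds a profile of gap at most $\epsilon$ within*

$$8\kappa^2\big(1+\lceil\log_2(\mathrm{gap}(\sigma)/\epsilon)\rceil\big)$$

*iterations of CFR. It uses one initial traversal and one extra traversal per run.*

*Proof.* A run can fail only if $T'<4\kappa^2$. So the failed runs have total length below $8\kappa^2$, and every run has length below $8\kappa^2$. Each successful run halves the gap. □

## Minimizing the Number of Traversals

We now ask what an input profile is worth when the algorithm need not be CFR. As in the literature on matrix-vector queries, the algorithm knows $\Delta$ and the strategy polytopes, sees payoffs only through traversals, and is charged only for traversals. Let $D$ be the larger $\ell_1$-diameter of the two players' polytopes. It is at most twice the number of information sets, and $D=2$ in normal form.

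**Theorem 2.** *There is a deterministic method that takes a profile $\sigma$ and has the following property. For every $\epsilon>0$ and every profile $\tau$ with $\mathrm{gap}(\tau)\le\epsilon/4$, it has found a profile of gap at most $\epsilon$ after*

$$1+O\left(\ln N\cdot\Big(\frac{\Delta D\,\|\sigma-\tau\|_1}{\epsilon}\Big)^{2/3}\right)$$

*traversals. The hidden constant is absolute, and the method is given neither $\tau$ nor $\epsilon$.*

Taking $\tau$ to be a nearest equilibrium gives gap $O\big(\Delta D\,\mathrm{dist}(\sigma)(\ln N/T')^{3/2}\big)$ after $T'$ further traversals. No condition number appears, and it is enough for the input to be near an approximate equilibrium.

The method confines one player to a ball around the input and leaves the opponent free, and then exchanges their roles. Between traversals it solves monotone subproblems involving a stored $2N\times2N$ matrix. We make no claim about its running time.

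The next theorem shows that the dependence on distance and accuracy is the right one.

**Theorem 3.** *Let $0<4\epsilon\le\delta\le1$. Consider normal-form games with $n^2+2$ actions per player and payoffs in $[-1,1]$. Suppose an algorithm reaches gap $\epsilon$ in $q$ traversals whenever its input satisfies $\mathrm{dist}(\sigma)\le4\delta$ and $\mathrm{gap}(\sigma)\le8\epsilon$. Then $2q$ traversals suffice, with the same success probability, to solve every $n\times n$ game with payoffs in $[-1,1]$ to gap $8\epsilon/\delta$ from scratch.*

For small $\alpha$ and a suitable $n$ polynomial in $1/\alpha$, reaching gap $\alpha$ from scratch requires $\alpha^{-2/3}/\mathrm{polylog}(1/\alpha)$ traversals. Kornowski and Shamir (2025) prove this for deterministic algorithms. A preprint of Wu and Fang (2026, Corollary 3.3) extends it to randomized algorithms that succeed with probability $2/3$.

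Theorem 2 is therefore optimal in normal-form games up to a factor $\mathrm{polylog}(\delta/\epsilon)$. The case $\delta=1$ also explains why our bounds use distance. In sufficiently large games, an input whose gap is already within a factor of eight of the target can be essentially useless.

## Conclusions and Future Research

A different choice of initial regrets changes the guarantee for warm-started CFR from $O(1/\sqrt{T+T'})$ to $O(1/\sqrt{T\cdot T'})$, and repeating the warm start gives linear convergence. Among all algorithms, an input at distance $\delta$ from equilibrium reduces the worst-case number of traversals to about $(\delta/\epsilon)^{2/3}$.

Several questions remain. We have not optimized the factor $N^{5/2}$, and we have run no experiments. Our analysis of CFR covers simultaneous updates with uniform averaging. Corollary 2 is quadratic in the condition number, whereas restarted smoothing is linear in it, and alternation or prediction might close that difference. It is also open whether the guarantee of Theorem 2 can be obtained with iterations as cheap as those of CFR.

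## Appendix

### Proof of Lemma 1

*Proof.* In both cases $f$ is an expected payoff in the same tree, with a fixed strategy for player $i$ and terminal payoffs in $[-\Delta/2,\Delta/2]$. Assign these payoffs to the opponent, and let $\tilde v$ be the opponent's counterfactual values under $y$. For each opponent information set $J$, write $m_J=\sum_a\tau[J,a]$. By (2),

$$f(\tau_{-i})-f(y)=\sum_J\sum_a\big(\tau[J,a]-m_J\,y(J,a)\big)\tilde v(J,a).$$

Let $q_J$ and $\tau_J$ be the blocks of $q$ and $\tau$ at $J$. We have $q_J=\|q_J\|_1\,y(J,\cdot)$, even when $q_J=0$. Therefore

$$\|\tau_J-m_Jy(J,\cdot)\|_1\le\|\tau_J-q_J\|_1+\big|\|q_J\|_1-m_J\big|\le2\|\tau_J-q_J\|_1 .$$

The claim follows from $|\tilde v|\le\Delta/2$. □

### Lemma 2

Lemma 2 shows that, while the regrets stay near a multiple of an equilibrium, CFR never starts playing a bad action. This holds even at information sets that the equilibrium does not reach.

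In the setting of Theorem 1, fix a nearest equilibrium $\tau$ and let $\delta=\|\sigma-\tau\|_1$. Since $\sigma$ is not an equilibrium, $N\ge2$. Inequality (4), Lemma 1, and $\langle\tau,g^\tau\rangle=0$ give, respectively,

$$\mathrm{gap}(\sigma)\le\Delta\delta,\qquad\|g^\sigma-g^\tau\|_\infty\le2\Delta\delta,\qquad g^\tau(I,a)=0\ \text{ if }\ \tau[I,a]>0.\tag{7}$$

**Lemma 2.** *Suppose $\|Q^s-K\tau\|_2\le4K\delta$ for all $0\le s<t$, and let $G=13N^{3/2}\Delta\delta$. Then $r^t(I,a)\le G$ for every sequence, and $|r^t(I,a)|\le G$ whenever $Q^{t-1}(I,a)>0$.*

*Proof.* We first check that the uniform default is never used. Each $I$ has an action of shortfall zero, so $Q^0(I,\cdot)\ne0$. On coordinates where $Q^{s-1}>0$ we have $Q^s\ge Q^{s-1}+r^s$. By (3),

$$\langle Q^s(I,\cdot),Q^{s-1}(I,\cdot)\rangle\ge\|Q^{s-1}(I,\cdot)\|_2^2,$$

so $Q^s(I,\cdot)$ remains nonzero. Thus $\sigma^s(I,a)>0$ exactly when $Q^{s-1}(I,a)>0$.

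For $1\le s\le t$ and an information set $I$ of player $i$, define the losses against the equilibrium opponent by

$$\ell^s(I,a)=b^\tau(I)-v^{(\sigma_i^s,\tau_{-i})}(I,a)\ge0,\qquad\ell^s(I)=\sum_a\sigma^s(I,a)\,\ell^s(I,a).$$

By (1),

$$\ell^s(I,a)=g^\tau(I,a)+\sum_{I'\in Succ(I,a)}\ell^s(I').\tag{8}$$

Put $\eta=4\sqrt N\Delta\delta$. The hypothesis gives $\|Q^{s-1}/K-\tau\|_1\le4\sqrt N\delta$. By Lemma 1, replacing $\sigma^s_{-i}$ with $\tau_{-i}$ changes each counterfactual value by at most $\eta$. Hence

$$\big|r^s(I,a)-\big(\ell^s(I)-\ell^s(I,a)\big)\big|\le2\eta.\tag{9}$$

Call an action *used* if it has positive probability on one of the iterations $1,\dots,t$. Let $L(I)$ be the maximum of $\ell^s(I,a)$ over all used $a$ and all $s\le t$. Then $\ell^s(I)\le L(I)$. Also define

$$c(I,a)=2\eta+N\Delta\,\big|\sigma[I,a]-\tau[I,a]\big| .$$

Fix $I$ and list its used actions $a_1,a_2,\dots$ in order of first use, breaking ties arbitrarily. Let $m_0=0$ and $m_k=\max_{j\le k,\,s\le t}\ell^s(I,a_j)$. We claim that

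$$g^\tau(I,a_k)\le m_{k-1}+c(I,a_k).\tag{10}$$

Suppose first that $a_k$ is used on iteration 1. If $\tau[I,a_k]>0$, the left side is zero. Otherwise, $R^0(I,a_k)>0$ gives $g^\sigma(I,a_k)<\mathrm{gap}(\sigma)+N\Delta\,\sigma[I,a_k]$. By (7),

$$g^\tau(I,a_k)\le3\Delta\delta+N\Delta\,\sigma[I,a_k]\le c(I,a_k).$$

Suppose instead that $a_k$ is first used on iteration $s+1>1$. Then $Q^{s-1}(I,a_k)=0<Q^s(I,a_k)$, so $r^s(I,a_k)>0$. Every action played on iteration $s$ precedes $a_k$ in the list. By (8) and (9),

$$g^\tau(I,a_k)\le\ell^s(I,a_k)<\ell^s(I)+2\eta\le m_{k-1}+2\eta .$$

This proves (10).

Combining (8) and (10) gives $m_k\le m_{k-1}+c(I,a_k)+\sum_{I'\in Succ(I,a_k)}L(I')$. Summing over $k$,

$$L(I)\le\sum_{a\in A(I)}\Big(c(I,a)+\sum_{I'\in Succ(I,a)}L(I')\Big).$$

By perfect recall, unrolling this recursion counts each sequence at most once. So

$$L(I)\le2N\eta+N\Delta\delta\le9N^{3/2}\Delta\delta .$$

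By (9), $r^t(I,a)\le L(I)+2\eta$ for every $a$, and $r^t(I,a)\ge-L(I)-2\eta$ for every used $a$. Finally, $2\eta\le4N^{3/2}\Delta\delta$ because $N\ge2$. □

### Proof of Theorem 1

We track the distance from the regrets to a multiple of an equilibrium. Cai et al. (2025) use such a distance in matrix games, and Zhang, Anagnostides, and Sandholm (2025) use the inequality $\langle\tau,r^t\rangle\ge0$ for CFR. Here (6) makes the distance small at the start, and Lemma 2 keeps its increments proportionally small.

*Proof.* Define

$$\Phi_t=\|Q^t\|_2^2-2K\langle\tau,R^t\rangle+K^2\|\tau\|_2^2 .$$

Since $Q^t\ge R^t$ and $\tau\ge0$, we have $\Phi_t\ge\|Q^t-K\tau\|_2^2$.

*Initial value.* Fix a sequence and let $x=R^0(I,a)/K$. If $\tau[I,a]>0$, its contribution to $\Phi_0/K^2$ is at most $(x-\tau[I,a])^2$, and (7) gives

$$|x-\tau[I,a]|\le|\sigma[I,a]-\tau[I,a]|+2\delta/N .$$

If $\tau[I,a]=0$, its contribution is $[x]_+^2$, and $[x]_+\le\sigma[I,a]+\delta/N$. By the triangle inequality,

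$$\sqrt{\Phi_0}\le K(\delta+2\delta/\sqrt N)\le3K\delta .$$

*Growth.* We show by induction that $\Phi_t\le16K^2\delta^2$ for all $t\le T'$. If this holds before $t$, then Lemma 2 applies. Where $Q^{t-1}>0$, we have $(Q^t)^2\le(Q^{t-1}+r^t)^2$ and $|r^t|\le G$. Elsewhere, $Q^t\le[r^t]_+\le G$. By (3),

$$\|Q^t\|_2^2\le\|Q^{t-1}\|_2^2+NG^2 .$$

Because $\tau$ is an equilibrium, (2) gives

$$\langle\tau,r^t\rangle=u_1(\tau_1,\sigma_2^t)+u_2(\sigma_1^t,\tau_2)\ge0 .$$

So each iteration up to $t$ raises $\Phi$ by at most $NG^2$. Since $K^2=25N^4\Delta^2T'$,

$$\Phi_t\le9K^2\delta^2+169N^4\Delta^2\delta^2T'\le16K^2\delta^2 .$$

This completes the induction. In particular,

$$\|Q^t/K-\tau\|_1\le4\sqrt N\delta\qquad(0\le t\le T').\tag{11}$$

*The gap.* Let $\mu_i$ be a best response to $\bar\sigma_{-i}$ for each player. By (2), (3), and (6),

$$T'\,\mathrm{gap}(\bar\sigma)=\langle\mu,R^{T'}-R^0\rangle\le\langle\mu,Q^{T'}-K\tau\rangle+K\langle\mu,\tau-\sigma\rangle+\frac K{N\Delta}\langle\mu,g^\sigma\rangle .$$

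The entries of $\mu$ lie in $[0,1]$, so the first two terms are at most $4\sqrt NK\delta$ and $K\delta$.

For the third term, let $e_i=\max_{\mu_i'}|u_i(\mu_i',\sigma_{-i})-u_i(\mu_i',\bar\sigma_{-i})|$. Compare both $\sigma$ and each $\sigma^t$ with $\tau$, using Lemma 1 and (11). This gives $e_1+e_2\le\Delta\delta+4\sqrt N\Delta\delta$. Since $\mu_i$ is optimal against $\bar\sigma_{-i}$, (5) gives $\langle\mu_i,g_i^\sigma\rangle\le2e_i$. Thus $\langle\mu,g^\sigma\rangle\le10\sqrt N\Delta\delta$.

Altogether, using $N\ge2$,

$$T'\,\mathrm{gap}(\bar\sigma)\le K\delta\big(4\sqrt N+1+10/\sqrt N\big)\le10\sqrt NK\delta=50N^{5/2}\Delta\delta\sqrt{T'} .\qquad\square$$

### Proof of Corollary 1

*Proof.* Hoffman (1952) proved that, for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the point's largest violation. The equilibria are defined by the linear constraints on realization weights together with

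$$u_1(\mu_1,\sigma_2)+u_2(\sigma_1,\mu_2)\le0\quad\text{for every pure profile }\mu .$$

At a profile $\sigma$, the largest violation is $\mathrm{gap}(\sigma)$. Hence there is $H\ge1$, depending only on the game, with $\Delta\,\mathrm{dist}(\sigma)\le H\,\mathrm{gap}(\sigma)$. Apply Theorem 1 and take $\kappa=50N^{5/2}H$. □

### Lemma 3

Lemma 3 is the subroutine used for Theorem 2. The exponent $3/2$, and the idea of learning the payoff matrix in a locally weighted Frobenius norm, are due to Karmarkar, O'Carroll, and Sidford (2026). Their theorem for zero-sum games concerns whole simplices. We need additional convex constraints, so we give a separate proof. It uses an optimistic step in the style of Jiang and Mokhtari (2022) and a step-size rule in the style of Monteiro and Svaiter (2012).

**Lemma 3.** *Let $Z$ be a closed convex subset of the probability simplex in $\mathbb R^n$ that contains the uniform vector. Let $F(z)=Bz+c$, where $B$ is skew-symmetric with entries in $[-1,1]$, and let $\Lambda=2\ln n+2$. For every $m\ge1$, at most $2m$ evaluations of $F$ on $Z$ suffice to find $\bar z\in Z$ with*

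$$\langle F(\bar z),\bar z-u\rangle\le73(\Lambda/m)^{3/2}\quad\text{for all }u\in Z .$$

*Proof.* Logarithms, quotients, and maxima of vectors are taken entrywise. Write $\|x\|_w^2=\sum_iw_ix_i^2$ for vectors and $\|X\|_w^2=\sum_{i,j}w_iw_jX_{ij}^2$ for matrices.

*The method.* We take $m$ steps in total, grouped into epochs. An epoch starts at a positive point $s\in Z$, which is uniform in the first epoch. Evaluate $F(s)$ and set $z_0=w_0=s$, $\xi_0=0$, and $M_0=0$. The matrices $M_t$ will be skew-symmetric with entries in $[-1,1]$.

At step $t$, let $h_t$ be a convex function with gradient

$$\nabla h_t(z)=\ln\frac z{z_{t-1}}+\ln\frac{\max(z,w_{t-1})}{w_{t-1}},$$

and let $\hat F(z)=F(z_{t-1})+M_{t-1}(z-z_{t-1})$. Given a step size $\alpha_t$, let $z_t\in Z$ satisfy

$$\big\langle\alpha_t\hat F(z_t)+\xi_{t-1}+\nabla h_t(z_t),\,z_t-u\big\rangle\le0\quad\text{for all }u\in Z.\tag{12}$$

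Such a point exists by Brouwer's theorem, applied to the map

$$z\mapsto\arg\min_{x\in Z}\big\{h_t(x)+\langle\alpha_t\hat F(z)+\xi_{t-1},x\rangle\big\}.$$

The minimizer is positive because entropy has infinite slope at zero and $Z$ contains a positive point. The function $h_t$ is 1-strongly convex in $\ell_1$ and $M_{t-1}$ is skew-symmetric. Adding (12) for two step sizes $\alpha,\alpha'$ therefore shows that their solutions differ in $\ell_1$ by at most $|\alpha-\alpha'|\max_Z\|\hat F\|_\infty$. So the solution is unique and continuous in the step size.

Define

$$d_t=z_t-z_{t-1},\qquad w_t=\max(w_{t-1},z_t),\qquad W_t=\|w_t\|_1,\qquad\nu_t=\|d_t\|_{1/w_t}.$$

Choose $\alpha_t=\sqrt m$ if this gives $\alpha_t\nu_t\le1/36$. Otherwise use continuity to choose a smaller $\alpha_t$ with $\alpha_t\nu_t=1/36$. This choice requires no evaluation of $F$.

Now evaluate $F(z_t)$, and set

$$e_t=F(z_t)-\hat F(z_t)=(B-M_{t-1})d_t,\qquad\xi_t=\alpha_te_t,\qquad U_t=\frac{e_t(d_t/w_t)^\top-(d_t/w_t)e_t^\top}{\nu_t^2}.$$

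If $\nu_t=0$, quotients by $\nu_t^2$ are read as zero. Obtain $M_t$ by clipping the entries of $M_{t-1}+U_t$ to $[-1,1]$.

The epoch ends when $W_t\ge8$ or when all $m$ steps have been taken. Each step adds at most one to $W_t$, so $W_t\le9$. If the epoch has $k$ steps, the next starting point is

$$s'=\arg\min_{z\in Z}\mathrm{KL}(z\,\|\,w_k/W_k).$$

Its optimality condition gives $\langle u,\ln(w_k/W_k)\rangle\le\langle u,\ln s'\rangle$ for all $u\in Z$. The output $\bar z$ is the average of all $m$ points $z_t$ with weights $\alpha_t$.

*Model error in one epoch.* Skew-symmetry gives $\langle e_t,d_t\rangle=0$. Expanding the square then gives

$$\|B-M_{t-1}-U_t\|_{w_t}^2=\|B-M_{t-1}\|_{w_t}^2-2\|e_t\|_{w_t}^2/\nu_t^2 .$$

Clipping cannot increase the left side. Replacing $w_{t-1}$ by $w_t$ raises $\|B-M_{t-1}\|^2_w$ by at most $4(W_t^2-W_{t-1}^2)$, and $\|B\|_{w_0}^2\le1$. Hence $\sum_t\|e_t\|_{w_t}^2/\nu_t^2\le321/2$. Using $\alpha_t\nu_t\le1/36$ and $\|d_t\|_1\le\sqrt{W_t}\,\nu_t\le3\nu_t$, we obtain

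$$\sum_t\|\xi_t\|_{w_t}^2\le\tfrac18,\qquad\|\xi_t\|_\infty\le\tfrac16 .\tag{13}$$

*Regret in one epoch.* By (12),

$$\alpha_t\langle F(z_t),z_t-u\rangle\le\langle\xi_t,z_t-u\rangle-\langle\xi_{t-1},z_{t-1}-u\rangle-\langle\xi_{t-1},d_t\rangle-\langle\nabla h_t(z_t),z_t-u\rangle .$$

The third term is controlled by

$$|\langle\xi_{t-1},d_t\rangle|\le\|\xi_{t-1}\|_{w_t}^2+\tfrac14\nu_t^2\le\|\xi_{t-1}\|_{w_{t-1}}^2+\tfrac1{36}(W_t-W_{t-1})+\tfrac14\nu_t^2 .$$

For the fourth, note that $\nabla h_t(z_t)=\ln(z_t/z_{t-1})+\ln(w_t/w_{t-1})$, and that $z_t=w_t$ wherever $w_t\ne w_{t-1}$. The inequality $x\ln(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$ therefore gives

$$\langle\nabla h_t(z_t),z_t\rangle\ge\tfrac12\nu_t^2+W_t-W_{t-1}.$$

Sum over the epoch. Using (13), $z_k\le w_k$, and $\frac13+\frac18+\frac8{36}<1$,

$$\begin{aligned}\sum_{t=1}^k\Big(\alpha_t\langle F(z_t),z_t-u\rangle+\tfrac14\nu_t^2\Big)&\le2\langle u,\ln(w_k/s)\rangle-W_k+2\\&\le2\langle u,\ln(s'/s)\rangle+(2\ln W_k-W_k+2).\end{aligned}$$

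*All epochs.* The last bracket is negative when $W_k\ge8$, and it is at most 2 in the final epoch. The inner products telescope to at most $2\ln n$. By skew-symmetry, $\langle F(z),z-u\rangle=\langle F(u),z-u\rangle$, which is affine in $z$. Summing over all $m$ steps and writing $S=\sum\alpha_t$, we get

$$S\,\langle F(\bar z),\bar z-u\rangle+\tfrac14\sum\nu_t^2\le\Lambda .\tag{14}$$

Taking $u=\bar z$ gives $\sum\nu_t^2\le4\Lambda$. The step-size rule then gives

$$\sum\alpha_t^{-2}\le1+36^2\cdot4\Lambda\le73^2\Lambda .$$

By Hölder's inequality, $S\ge m^{3/2}/(73\sqrt\Lambda)$. Substituting this in (14) proves the bound. There is one evaluation per step and one per epoch, so at most $2m$ in all. □

### Proof of Theorem 2

*Proof.* *Fixed radii.* Take $\rho_1,\rho_2>0$. For $z=(z^+,z^-)$ in the simplex of $\mathbb R^{2N}$, let $Ez$ equal $2\rho_i(z^+-z^-)$ on the sequences of player $i$. Let $Z$ be the set of $z$ for which $\sigma+Ez$ is a profile.

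The set $Z$ is closed and convex, and it contains the uniform vector. It represents every profile $\mu$ with $\|\mu_i-\sigma_i\|_1\le\rho_i$ for both players. Indeed, each player needs mass at most $1/2$, and unused mass can be split equally between matching coordinates of $z^+$ and $z^-$.

The map $F(z)=-E^\top\theta^{\sigma+Ez}/(2\Delta\rho_1\rho_2)$ satisfies the hypotheses of Lemma 3 with $n=2N$, and one evaluation costs one traversal. We obtain a profile $\bar\mu=\sigma+E\bar z$ such that every represented $\mu$ satisfies

$$u_1(\mu_1,\bar\mu_2)+u_2(\bar\mu_1,\mu_2)\le146\,\Delta\rho_1\rho_2(\Lambda/m)^{3/2}.$$

Suppose $\rho\ge\|\sigma-\tau\|_1$, and take $(\rho_1,\rho_2)=(\rho,D)$. We may then choose $\mu_1=\tau_1$ and any $\mu_2$, so

$$\min_{\mu_2}u_1(\bar\mu_1,\mu_2)\ge\min_{\mu_2}u_1(\tau_1,\mu_2)-146\,\Delta D\rho(\Lambda/m)^{3/2}.$$

A second run with radii $(D,\rho)$ gives the corresponding strategy for Player 2. The gap of a profile is minus the sum of the two players' worst-case payoffs. So in at most $4m$ traversals we obtain a profile of gap at most

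$$\mathrm{gap}(\tau)+292\,\Delta D\rho(\Lambda/m)^{3/2}.\tag{15}$$

*Unknown radius.* Compute $\mathrm{gap}(\sigma)$ in one traversal, and stop if it is zero. Stage $j=1,2,\dots$ has target $\epsilon_j=2^{-j}\mathrm{gap}(\sigma)$. For $k=1,2,\dots$, it runs the construction above around the original input $\sigma$, with

$$m=4^k\lceil\Lambda\rceil,\qquad\rho=\frac{8^k\epsilon_j}{584\,\Delta D}.$$

It checks the resulting gap with one more traversal and ends when that gap is at most $\epsilon_j$. For every $k$, the second term of (15) is at most $\epsilon_j/2$.

Fix $\epsilon$ and $\tau$ as in the theorem, and let $\delta=\|\sigma-\tau\|_1$. If $\mathrm{gap}(\sigma)\le\epsilon$, the first traversal suffices. Otherwise let $J$ be the first stage with $\epsilon_J\le\epsilon$, so that $\epsilon_J>\epsilon/2$.

For $j\le J$ we have $\mathrm{gap}(\tau)\le\epsilon_j/2$, and (4) gives $\Delta\delta\ge\epsilon_j$. Stage $j$ ends no later than the first $k$ with $8^k\ge584\Delta D\delta/\epsilon_j$. Its costs grow geometrically in $k$, so it uses $O\big(\Lambda(\Delta D\delta/\epsilon_j)^{2/3}\big)$ traversals. These bounds form a geometric series in $j$, and summing up to $J$ proves the theorem. □

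### Proof of Theorem 3

*Proof.* Let $A\in[-1,1]^{n\times n}$ be the game to be solved. We use the symmetrization of Brown and von Neumann (1950), with actions $(i,j)$ and skew-symmetric matrix

$$B_{(i,j),(k,l)}=\tfrac12(A_{il}-A_{kj}).$$

For a distribution $p$ on these actions, let $e(p)$ be the largest entry of $Bp$. Then $2e(p)$ is the gap in $A$ of the two marginals of $p$. In particular $e(p)\ge0$, and some $p^*$ has $e(p^*)=0$. One traversal of $A$ computes $Bp$.

Put $\gamma=4\epsilon$, and add two actions $a$ and $b$ while keeping the matrix skew-symmetric:

- Action $b$ wins $\gamma$ against $a$.
- Every old action wins $\gamma/\delta$ against $b$.
- Every old action ties with $a$.

All payoffs lie in $[-1,1]$, and a traversal of the new game costs at most two traversals of $A$.

Let both players choose $a$ in $\sigma$. Then $\mathrm{gap}(\sigma)=2\gamma=8\epsilon$. Against $(1-\delta)a+\delta p^*$, action $a$ earns zero, action $b$ earns $-\gamma\delta$, and every old action earns at most zero. This strategy is therefore optimal for both players, and $\mathrm{dist}(\sigma)\le4\delta$.

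Run the assumed algorithm from $\sigma$, and suppose it succeeds. Write its strategy for Player 1 as $x_aa+x_bb+\lambda p$. The game has value zero, so no action earns more than $\epsilon$ against this strategy. For the old actions and for $b$, this says

$$\frac\gamma\delta x_b+\lambda e(p)\le\epsilon,\qquad\gamma x_a-\frac\gamma\delta\lambda\le\epsilon .$$

Hence $x_b\le1/4$ and $x_a\le1/4+\lambda/\delta$. Since $x_a+x_b+\lambda=1$ and $\delta\le1$, it follows that $\lambda\ge\delta/4$. The first inequality now gives $e(p)\le4\epsilon/\delta$. So the marginals of $p$ have gap at most $8\epsilon/\delta$ in $A$. □
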